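# On the number of constraints needed to approximate lift-and-project cuts by standard and generalized intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lift-and-project (L&P) cut from an $h$-term disjunction in $\mathbb{R}^n$ may use about $nh$ constraints of the linear relaxation. A standard intersection cut (SIC) uses $n$, and a generalized intersection cut (GIC) uses some intermediate number $k$. We quantify what is lost by using only $k$. Let $S$ be the polyhedron complementary to a disjunction with one inequality per term, and assume that its recession cone is a linear space. We measure the loss by the factor by which $S$ must be shrunk about its analytic center for all L&P cuts from the smaller set to follow from the $k$-constraint cuts from $S$. For fixed $\varepsilon>0$ and $k\ge(1+\varepsilon)n$, this factor is $O(1+nh/k)$. This order is attained for every cylinder over a simplex with $h\le n/2$ facets. For SIC's the factor is at most $1+4h\sqrt n$. If $S$ is centrally symmetric and is shrunk about its center, it is at most $4n+1$, and the order $n$ is best possible. The main tool is a simultaneous Carathéodory theorem: any number of points of an $n$-dimensional polyhedral cone, each shifted by $\eta\in(0,1]$ times their sum, lie in a subcone spanned by $O(n/\eta)$ of the generators.

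**Keywords:** integer programming, intersection cuts, lift-and-project cuts, irregular cuts, Carathéodory's theorem, discrepancy

## 1 Introduction

Let

$$P:=\{x\in\mathbb{R}^n:\tilde Ax\ge\tilde b\}$$

be the linear relaxation of a mixed integer program. The matrix $\tilde A$ has rank $n$ and nonzero rows $\tilde a_i$, $i\in M$. We write $s_i(x):=\tilde a_ix-\tilde b_i$ for the surplus of row $i$. For $K\subseteq M$ we put $P_K:=\{x:s_i(x)\ge0,\ i\in K\}$. A *basis* is a set of $n$ linearly independent rows, whether or not its basic solution is feasible.

Cutting planes are derived from a polyhedron whose interior contains no feasible solution. After choosing an interior point $z$, we write such a polyhedron as

$$S:=\{x:\sigma_t(x)\ge0,\ t\in T\},\qquad \sigma_t(x):=1-d^t(x-z),\qquad h:=|T|. \tag{1}$$

We assume throughout that the recession cone of $S$ is a linear space, as it is for maximal lattice-free sets. The L&P cuts from the disjunction $\vee_{t\in T}(\sigma_t(x)\le0)$ describe

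$$\mathcal D(P,S):=\operatorname{cl}\operatorname{conv}(P\setminus\operatorname{int}S).$$

Those that use at most $k\ge n$ rows, including a basis, describe

$$\mathcal D_k(P,S):=\bigcap\{\mathcal D(P_K,S):\ |K|\le k,\ K\text{ contains a basis}\}.$$

Thus $\mathcal D_n(P,S)$ is what remains of $P$ after adding the SIC's [4] from $S$ for all bases. For $k>n$, the cuts are the GIC's obtained by activating at most $k-n$ further hyperplanes; see [6] and [5, Corollary 5].

If $S$ is a split, then $\mathcal D_n=\mathcal D$ [7, 1]. For other sets this fails [1, 13]. Balas and Kis [5] characterized the L&P cuts that are equivalent to no SIC and named them *irregular*. They showed that such cuts can be deeper than every SIC from $S$, and Balas and Serra [8] measured how often they occur. Conforti and Del Pia [12] proved that relaxations with $n(h-1)$ rows always recover $\mathcal D(P,S)$. These results say when the families coincide. They do not say how far apart the families can be, or how much each activated hyperplane contributes.

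We measure the distance by a homothety, as Averkov, Basu and Paat [2] do when comparing intersection cuts from a single basis. Put $S_\lambda:=z+\lambda(S-z)$ and

$$H:=\min\Big\{\sum_{t\in T}\nu_t:\ \sum_{t\in T}\nu_td^t=0,\ \ \nu_t\ge1\ \text{for } t\in T\Big\}. \tag{2}$$

The assumption on the recession cone makes $H$ finite, and $H$ is the same for all the sets $S_\lambda$. If $z$ is an *analytic center* of $S$, that is, a maximizer of the product of the slacks, then $\sum_td^t=0$ and $H=h$. For a simplex, $H$ is the reciprocal of the least barycentric coordinate of $z$.

Our main result is that, for an absolute constant $C$ and all $P$, $S$, $z$ and $k\ge n$,

$$\mathcal D(P,S)\subseteq\mathcal D_k(P,S)\subseteq\mathcal D(P,S_{1/\lambda}),\qquad \lambda=1+\frac{C\,nH}{\sqrt{k(k-n+1)}}. \tag{3}$$

For every cylinder over a simplex with $h\le n/2$ facets, centered at the centroid, we construct polytopes that require $\lambda=\Omega(nh/k)$. Hence for $(1+\varepsilon)n\le k\le nh$ and $h\le n/2$, *the number of rows times the worst-case loss is of order exactly $nh$*, with constants depending only on $\varepsilon$. In particular, $2n$ rows give a loss $O(h)$ that is independent of the size of the program. On the other hand, no constant loss allows one to improve the order of the bound in [12].

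For SIC's, where $k=n$, our upper and lower bounds in terms of $h$ differ by a factor of order $\sqrt n$, and we have not closed this gap. For centrally symmetric sets, such as the cross-polytope of [5], we show that the worst-case order in terms of $n$ is $n$.

Two restrictions should be kept in mind. All comparisons are between cuts from homothetic sets, so the lower bounds do not address cuts from unrelated lattice-free sets. Also, we prove that suitable rows exist and make no claim about the time needed to find them.

The proof of (3) rests on a simultaneous version of Carathéodory's theorem with $O(n/\eta)$ generators at accuracy $\eta$. For comparison, Talagrand's approximation of a whole zonotope [19] uses $O(n\log n/\eta^2)$ generators. The first power of $1/\eta$ is what makes (3) sharp. Our ingredients are the position of Lewis [15], the barrier of Batson, Spielman and Srivastava [10], and partial coloring [16]. Selecting a few inequalities at the price of a dilation is also the subject of the quantitative Helly theorems [9, 11], where the dilation is a power of the dimension.

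\*

Section 2 proves the Carathéodory theorem. Section 3 applies it to L&P cuts, first for an arbitrary disjunction (Theorem 4) and then for the sets (1) (Theorem 5). Section 4 treats values of $k$ close to $n$, completes the proof of (3) (Theorem 8), and deals with symmetric sets (Theorem 9). Section 5 gives the lower bound (Theorem 10) and translates the results into objective values at a degenerate vertex. Section 6 works out a small example.

## 2 A simultaneous Carathéodory theorem

Norms without a subscript are Euclidean. Given unit vectors $q_i\in\mathbb{R}^n$ and weights $w\ge0$, put $W(w):=\sum_iw_iq_iq_i^T$.

We first need a spectral sparsifier that also preserves the weighted sum of the vectors. The discrepancy approach to sparsification is known to accommodate such linear side conditions [17, 14]. We give a short proof of the case we use, based on the barrier of [10].

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. If $W(w)=I$, then some $w'\ge0$ with at most $C_1n$ positive components satisfies*

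$$\sum_iw'_iq_i=\sum_iw_iq_i,\qquad W(w')\succeq\tfrac12I .$$

*Proof.* Taking traces gives $\sum_iw_i=n$. We describe a step that applies to any weights $w^0\ge 0$ with sum $n$ and support size $m\ge12n$. The step preserves $\sum_iw_i$ and $\sum_iw_iq_i$, at least halves the support, and lowers the least eigenvalue $\ell_0$ of $W(w^0)$ by at most $402\delta$, where $\delta:=\sqrt{n/m}$.

Minimize

$$\Phi(w,\ell):=-\ell+\frac1m\operatorname{tr}(W(w)-\ell I)^{-1}+\frac{400}{m}\sum_i\sqrt{w_i}.$$

Here $w\ge0$ vanishes outside the support of $w^0$ and has the same two sums as $w^0$, and $\ell$ is below the least eigenvalue of $W(w)$. Since $\operatorname{tr}W(w)=n$, we have $\ell<1$. The sublevel sets are compact, so a minimizer $(w,\ell)$ exists. It satisfies

$$-\ell\le\Phi(w,\ell)\le\Phi(w^0,\ell_0-\delta)\le-\ell_0+\delta+\frac{n}{m\delta}+\frac{400\sqrt{nm}}{m}=-\ell_0+402\delta .$$

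This proves the eigenvalue bound.

Let $B:=(W(w)-\ell I)^{-1}$ and $\tau_i:=w_i\,q_i^TB^2q_i$. Stationarity in $\ell$ gives $\operatorname{tr}B^2=m$. Therefore

$$\sum_i\tau_i=\operatorname{tr}B+\ell\operatorname{tr}B^2\le\sqrt{nm}+m\le2m,$$

and at most $m/4$ indices have $\tau_i>8$.

Let $A:=\{i:w_i>0,\ \tau_i\le8\}$, and suppose that $|A|\ge2n+2$. Consider the perturbations $w_i+\theta\xi_iw_i^{3/4}$, $i\in A$. The vectors $\xi\in\mathbb{R}^A$ that preserve the two sums form a subspace of dimension at least $|A|/2$. With $E:=\sum_{i\in A}\xi_iw_i^{3/4}q_iq_i^T$, the second derivative of $m\Phi$ at $\theta=0$ is

$$2\operatorname{tr}(BEBEB)-100\|\xi\|^2 .$$

The first term is a positive semidefinite quadratic form in $\xi$, with diagonal entries

$$2w_i^{3/2}(q_i^TBq_i)(q_i^TB^2q_i)\le2\tau_i^{3/2}<46 .$$

Its trace is below $46|A|$, so its value is below $92$ at some unit vector of the subspace. The second derivative is negative there, contradicting minimality. Hence $|A|\le2n+1\le m/4$, and $w$ has at most $m/2$ positive components.

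Repeat the step as long as $m>C_1n$. The eigenvalue losses are dominated by a geometric series with sum $402\,C_1^{-1/2}/(1-2^{-1/2})$. This is at most $1/2$ for large $C_1$. $\square$

Next we use the partial coloring lemma of Lovett and Meka [16] in the following form, obtained by letting their rounding parameter tend to zero. *If $g_j\in\mathbb{R}^m$ and $\gamma_j\ge0$ satisfy $\sum_j\exp(-\gamma_j^2/16)\le m/16$, then some $x\in[-1,1]^m$ has at least $m/2$ components equal to $\pm1$ and satisfies $|g_j^Tx|\le\gamma_j\|g_j\|$ for all $j$.* The passage from colorings to sparse sums is standard; see for instance [18].

**Proposition 2.** *Let $f_i\in\mathbb{R}^N$ be finitely many vectors and let $L:=\sum_i\|f_i\|$. For every integer $k\ge1$ there is $\theta\ge0$ with at most $k$ positive components such that*

$$\Big\|\sum_i(1-\theta_i)f_i\Big\|_\infty\le\frac{512L}{k}.$$

*Proof.* For $k<64$ take $\theta=0$. Otherwise suppose that there are $m>k$ nonzero vectors. Let $I$ index those of norm at most $2L/m$, so that $|I|\ge m/2\ge32$.

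Apply the lemma in $\mathbb{R}^I$. Use the vector $(\|f_i\|)_{i\in I}$ with threshold $0$, and each nonzero vector $g_j:=(f_{ij})_{i\in I}$ with threshold $64L/(m\|g_j\|)$. Since $e^{-y}\le1/y$ and $\sum_j\|g_j\|^2\le4|I|L^2/m^2$, the sum of the exponentials is at most $1+|I|/64\le|I|/16$. We obtain $x\in[-1,1]^I$ with

$$\sum_{i\in I}x_i\|f_i\|=0,\qquad\Big\|\sum_{i\in I}x_if_i\Big\|_\infty\le\frac{64L}{m}.$$

After replacing $x$ by $-x$ if necessary, at least $m/8$ components equal $-1$.

Multiply $f_i$ by $1+x_i$ for $i\in I$. This preserves $L$ and leaves at most $7m/8$ nonzero vectors. Repeat until at most $k$ remain. The errors add up to at most $(64L/k)\sum_{j\ge0}(7/8)^j=512L/k$. $\square$

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $a_i\in\mathbb{R}^n$, $i\in M$, and $p^t\in\operatorname{cone}\{a_i:i\in M\}$, $t\in T$, be finite families, and let $p:=\sum_{t\in T}p^t$. For every $\eta\in(0,1]$ there is $K\subseteq M$ with $|K|\le C_0n/\eta$ such that*

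$$p^t+\eta p\in\operatorname{cone}\{a_i:i\in K\}\qquad\text{for all }t\in T.$$

*Proof.* Write $p^t=\sum_iu_i^ta_i$ with $u^t\ge0$, and let $u:=\sum_tu^t$. Discard the indices with $u_ia_i=0$. By passing to a subspace, we may assume that the remaining vectors span $\mathbb{R}^n$.

We move to the position of Lewis [15]. Let $U$ maximize $\log|\det U|-\sum_iu_i\|Ua_i\|$ over nonsingular matrices. A maximizer exists because the sum is a norm in $U$. Put $q_i:=Ua_i/\|Ua_i\|$ and $w_i:=u_i\|Ua_i\|$. Differentiating along $(I+\theta E)U$ gives $\operatorname{tr}E=\sum_iw_iq_i^TEq_i$ for every matrix $E$, so $W(w)=I$. The assertion is invariant under $U$ and under positive scaling of the generators. We may therefore assume that

$$p=\sum_iw_iq_i,\qquad p^t=\sum_i\mu_{it}w_iq_i,\qquad\mu_{it}\ge0,\qquad\sum_t\mu_{it}=1 .$$

Take $w'$ from Proposition 1. Let $F$ be its support and let $G:=W(w')$. Every $y\in\mathbb{R}^n$ satisfies

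$$y+\eta p=\sum_{j\in F}w'_j\,(\eta+q_j^TG^{-1}y)\,q_j. \tag{4}$$

Define $f_i\in\mathbb{R}^{F\times T}$ by $f_i(j,t):=\mu_{it}w_i\,q_j^TG^{-1}q_i$. We have $\sum_t\mu_{it}^2\le1$, $\sum_iw_i=n$ and $W(w)=I$. The Cauchy–Schwarz inequality therefore gives

$$\sum_i\|f_i\|\le\sum_iw_i\Big(\sum_{j\in F}(q_j^TG^{-1}q_i)^2\Big)^{1/2}\le\Big(n\sum_{j\in F}\|G^{-1}q_j\|^2\Big)^{1/2}\le2\sqrt{C_1}\,n .$$

By Proposition 2 there is $\theta\ge0$, with at most $\lceil1024\sqrt{C_1}\,n/\eta\rceil$ positive components, such that the vectors $y^t:=\sum_i(1-\theta_i)\mu_{it}w_iq_i$ satisfy $|q_j^TG^{-1}y^t|\le\eta$ for all $j\in F$ and $t\in T$. Now

$$p^t+\eta p=\sum_i\theta_i\mu_{it}w_iq_i+(y^t+\eta p),$$

and by (4) the last term lies in $\operatorname{cone}\{q_j:j\in F\}$. Take $K$ to be the union of $F$ and the support of $\theta$. $\square$

The bound does not depend on the number of points. With $\eta=0$, Carathéodory's theorem gives only $n|T|$.

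## 3 GIC's from few constraints and L&P cuts

We begin with an arbitrary disjunction $\vee_{t\in T}(D^tx\ge d_0^t)$. Its L&P cuts $\alpha x\ge\beta$ come from the solutions of

$$\alpha=u^t\tilde A+v^tD^t,\qquad\beta=u^t\tilde b+v^td_0^t,\qquad u^t,v^t\ge0,\qquad t\in T. \tag{5}$$

The usual normalization is $\sum_t(u^te+v^te)=1$, where $e$ is a vector of ones.

**Theorem 4.** *Let $(\alpha,\beta,\{u^t,v^t\})$ satisfy (5), let $u:=\sum_tu^t$, and let $\eta\in(0,1]$. There are vectors $\hat u^t\ge0$, all vanishing outside one set of at most $C_0(n+2)/\eta$ rows, such that*

$$(\alpha+\eta u\tilde A,\ \ \beta+\eta u\tilde b,\ \ \{\hat u^t,v^t\})$$

*satisfies (5). If the original cut is violated by $\bar x$ and uses only rows that are tight at $\bar x$, then the normalized violation decreases by a factor of at most $1+\eta|T|$.*

*Proof.* Apply Theorem 3 to the vectors $(\tilde a_i,\tilde b_i,1)$ and the points $p^t:=(u^t\tilde A,u^t\tilde b,u^te)$. This gives the $\hat u^t$, with $\hat u^te=u^te+\eta ue$. The normalizing sum therefore grows by $\eta|T|ue$, which is at most $\eta|T|$ times its old value. If $u(\tilde A\bar x-\tilde b)=0$, the unnormalized violation is unchanged. $\square$

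We return to the sets (1), with no assumption on which rows are tight. Fix an optimal $\nu$ in (2), so that

$$\sum_{t\in T}\nu_t\sigma_t(x)=H\qquad\text{for all }x. \tag{6}$$

Suppose that $P\cap\{x:\alpha x\le\beta'\}$ is nonempty and contained in $\operatorname{int}S$. Each $\nu_t\sigma_t$ then attains a positive minimum $\varepsilon_t$ on this polyhedron. Linear programming duality gives identities

$$\nu_t\sigma_t(x)=\sum_{i\in M}u_i^ts_i(x)+\mu_t(\beta'-\alpha x)+\varepsilon_t,\qquad u^t\ge0,\quad\mu_t\ge0,\quad\varepsilon_t>0. \tag{7}$$

**Theorem 5.** *Let $k\ge4C_0n$ and $\lambda:=1+4C_0nH/k$. For every inequality $\alpha x\ge\beta$ valid for $P\setminus\operatorname{int}S$, there is a set $K$ of at most $k$ rows, containing a basis, such that the same inequality is valid for $P_K\setminus\operatorname{int}S_\lambda$. In particular, $\mathcal D_k(P,S_\lambda)\subseteq\mathcal D(P,S)$.*

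*Proof.* Fix $\beta'<\beta$, so that $P\cap\{\alpha x\le\beta'\}\subseteq\operatorname{int}S$. We find $K$ with $|K|\le k/2$ and

$$P_K\cap\{\alpha x\le\beta'\}\subseteq\operatorname{int}S_\lambda. \tag{8}$$

If $P\cap\{\alpha x\le\beta'\}$ is empty, Helly's theorem supplies such a set with at most $n+1$ rows.

Otherwise use (7), and put $g_t:=\sum_iu_i^ts_i$ and $\eta:=4C_0n/k$. Apply Theorem 3 in the $(n+1)$-dimensional space of affine functions. It gives a set $K$ of at most $C_0(n+1)/\eta\le k/2$ rows such that every function $g_t+\eta\sum_{t'}g_{t'}$ is nonnegative on $P_K$. For $x\in P_K$ with $\alpha x\le\beta'$, identities (6) and (7) give

$$\nu_t\sigma_t(x)+\eta H>g_t(x)+\eta\sum_{t'\in T}g_{t'}(x)\ge0 .$$

Since $\nu_t\ge1$, we get $\sigma_t(x)>-\eta H=1-\lambda$ for every $t$. This is (8).

Add a basis to $K$, and let $\beta'$ increase to $\beta$. There are finitely many sets of rows, so one of them satisfies (8) for all $\beta'<\beta$. $\square$

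## 4 SIC's and L&P cuts

When $k$ is close to $n$, we keep the point to be separated and allow the cut to change. We use a weighted form of the greedy removal argument analyzed by Avron and Boutsidis [3]. Put

$$\kappa:=\sqrt{\frac{k}{k-n+1}} .$$

**Proposition 6.** *Let $k\ge n$. Let $\omega_i>0$ and $y_i\in\mathbb{R}^T$, $i\in M$, satisfy $\sum_i\omega_i\|y_i\|<\rho$. Then there are a set $K$ of at most $k$ rows, containing a basis, and vectors $y'_i$, $i\in K$, such that*

$$\sum_{i\in K}y'_i\tilde a_i=\sum_{i\in M}y_i\tilde a_i,\qquad\sum_{i\in K}\omega_i\|y'_i\|<\kappa\rho .$$

*Proof.* After scaling we may assume that $\omega_i=1$. Discard the rows with $y_i=0$; if none remains, the claim is trivial. Work in the span of the remaining rows, of dimension $r\ge1$. Put $V:=\sum_iy_i\tilde a_i$ and $\rho_0:=\sum_i\|y_i\|$.

For a large integer $N$, replace row $i$ by $\lceil N\|y_i\|/\rho_0\rceil$ copies that share $y_i$ equally. The number $m$ of copies lies between $N$ and $N+|M|$.

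For a spanning family of $j$ copies, let $G:=\sum\tilde a_i^T\tilde a_i$. The least value of $\sum\|y'_i\|^2$ over all representations $V=\sum y'_i\tilde a_i$ by this family is $E:=\operatorname{tr}(VG^{-1}V^T)$. For the full family, $E\le\rho_0^2/N$.

Put $\ell_i:=\tilde a_iG^{-1}\tilde a_i^T\le1$. Removing a copy with $\ell_i<1$ preserves the span. By the Sherman–Morrison formula, it increases $E$ by

$$\frac{\|VG^{-1}\tilde a_i^T\|^2}{1-\ell_i}.$$

Over the whole family, the numerators add up to $E$ and the denominators to $j-r$. So if $j>r$, some removal multiplies $E$ by at most $(j-r+1)/(j-r)$.

Continue until $k-n+r$ copies remain. The product telescopes, giving

$$E\le\frac{m-r+1}{k-n+1}\cdot\frac{\rho_0^2}{N}.$$

The least-squares representation then has $\sum\|y'_i\|\le\sqrt{kE}\le\kappa\rho_0\sqrt{1+|M|/N}$, which is below $\kappa\rho$ for large $N$. Merge the copies of each row, and add $n-r$ rows with $y'_i=0$ to reach rank $n$. $\square$

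**Theorem 7.** *If $k\ge n$ and $\lambda:=1+4\kappa H$, then $\mathcal D_k(P,S_\lambda)\subseteq\mathcal D(P,S)$.*

*Proof.* Let $\bar x\notin\mathcal D(P,S)$. If $\bar x\notin P$, any basis containing a violated row excludes it. So let $\bar x\in P$.

By separation there is $\alpha$ with $P\cap\{\alpha x\le\alpha\bar x\}\subseteq\operatorname{int}S$; we take $\alpha=0$ if $\mathcal D(P,S)$ is empty. Use (7) with $\beta'=\alpha\bar x$, and put $u:=\sum_tu^t$ and $\mu:=\sum_t\mu_t$. Summing (7) over $t$ and using (6), we find

$$u\tilde A=\mu\alpha,\qquad\sum_iu_is_i(\bar x)<H .$$

Let $\pi_t:=\mu_t/\mu$, or $\pi_t:=0$ if $\mu=0$. Define $y_i\in\mathbb{R}^T$ by $y_{it}:=u_i^t-\pi_tu_i$. Then

$$\nu_t(\sigma_t(x)-\sigma_t(\bar x))=\sum_iy_{it}\,\tilde a_i(x-\bar x),\qquad t\in T, \tag{9}$$

and $\|y_i\|\le\sum_t|y_{it}|\le2u_i$. We can therefore choose $\omega_i>s_i(\bar x)$ with $\sum_i\omega_i\|y_i\|<2H$.

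Take $K$ and $y'$ from Proposition 6, so that (9) also holds with $y'$. Consider the affine function

$$\varphi(x):=\sum_{i\in K}\|y'_i\|\,(s_i(x)+s_i(\bar x)).$$

On $P_K$ we have $|\tilde a_i(x-\bar x)|\le s_i(x)+s_i(\bar x)$ for $i\in K$. Since $\nu_t\ge1$ and $\sigma_t(\bar x)>0$, identity (9) gives $\sigma_t(x)>-\varphi(x)$ on $P_K$ for every $t$. Thus $\varphi(x)\ge\lambda-1$ is valid for $P_K\setminus\operatorname{int}S_\lambda$. It cuts off $\bar x$, because $\varphi(\bar x)<4\kappa H=\lambda-1$. $\square$

The factor is $1+4H\sqrt n$ for SIC's, and less than $1+6H$ for $k=2n$. We can now state the main result.

**Theorem 8.** *Let $S$ be a polyhedron (1) whose recession cone is a linear space, and let $H$ be given by (2). For every $P$ and every $k\ge n$,*

$$\mathcal D(P,S)\subseteq\mathcal D_k(P,S)\subseteq\mathcal D(P,S_{1/\lambda}),\qquad\text{where}\quad\lambda:=1+\frac{16C_0\,nH}{\sqrt{k(k-n+1)}} .$$

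*If $z$ is an analytic center of $S$, then $H=h$.*

*Proof.* The first inclusion holds because $P\subseteq P_K$. The stated $\lambda$ is at least the factor of Theorem 5 when $k\ge4C_0n$, and at least the factor of Theorem 7 otherwise. Enlarging $S_\lambda$ can only shrink $\mathcal D_k(P,S_\lambda)$, so $\mathcal D_k(P,S_\lambda)\subseteq\mathcal D(P,S)$. Apply this with $S_{1/\lambda}$ in place of $S$. $\square$

For a cross-polytope, $h$ is exponential in the dimension. Symmetry removes the dependence on $h$, by the classical device of a basis of maximum volume.

**Theorem 9.** *If the polyhedron $S$ is symmetric about $z$, then $\mathcal D_n(P,S_{4n+1})\subseteq\mathcal D(P,S)$. For $n\ge3$, the factor $4n+1$ cannot be replaced by any positive number smaller than $n-1$, even when $S$ is a cube.*

*Proof.* The function $\psi(y):=\max_td^ty$ is a seminorm, and $\operatorname{int}S_\lambda=\{x:\psi(x-z)<\lambda\}$. As in the proof of Theorem 7, it suffices to treat $\bar x\in P\setminus\mathcal D(P,S)$, and we have (7) with $\beta'=\alpha\bar x$. By (7) there is $\varepsilon>0$ such that

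$$\{x:\ \alpha x\le\alpha\bar x,\ \ s_i(x)\ge-\varepsilon\text{ for all }i\in M\}\subseteq\operatorname{int}S. \tag{10}$$

Put $\omega_i:=s_i(\bar x)+\varepsilon$. Choose a basis $J$ maximizing the absolute determinant of the rows $\tilde a_i/\omega_i$, $i\in J$. For $j\in J$, define $r^j$ by $\tilde a_jr^j=\omega_j$ and $\tilde a_ir^j=0$ for $i\in J\setminus\{j\}$.

Cramer's rule gives $|\tilde a_ir^j|\le\omega_i$ for all $i\in M$. Hence one of the points $\bar x\pm r^j$ belongs to the left side of (10). So does $\bar x$, and therefore $\psi(r^j)<2$. Expanding $x-\bar x$ in the vectors $r^j$, we obtain for $x\in P_J$

$$\psi(x-z)\le\psi(\bar x-z)+2\sum_{j\in J}\frac{s_j(x)+s_j(\bar x)}{\omega_j}.$$

The right side is affine in $x$. It is at least $4n+1$ on $P_J\setminus\operatorname{int}S_{4n+1}$ and smaller than $4n+1$ at $\bar x$. This proves the inclusion.

For the second statement let $0<\lambda<n-1$, $z=0$, $P=[-1,1]^n$ and $S_\lambda=[1-n,n-1]^n$. Then $P\subseteq\operatorname{int}S$, so $\mathcal D(P,S)=\emptyset$. Up to sign changes, every basis defines the cone $\{x\ge-e\}$. The $n$ points $-e+ne_j$, where $e_j$ is the $j$th unit vector, lie in this cone and outside $\operatorname{int}S_\lambda$. Their average is $0$, so $0\in\mathcal D_n(P,S_\lambda)$. $\square$

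## 5 The strength of irregular L&P cuts

We now show that the order $nh/k$ cannot be improved. The simplex in the next theorem is arbitrary. In particular, $S_\lambda$ may be a cylinder over any maximal lattice-free simplex.

**Theorem 10.** *Let $2\le h\le n/2$, $k\ge n$ and $1\le\lambda\le nh/(330k)$. Let $S=\Delta\times\mathbb{R}^{n-h+1}$, where $\Delta\subseteq\mathbb{R}^{h-1}$ is a full-dimensional simplex, and let $z$ be the centroid of $\Delta$ followed by zeros. There is a polytope $P$, with $z$ in its interior, such that*

$$\mathcal D(P,S)=\emptyset,\qquad z\in\mathcal D(P_K,S_\lambda)\quad\text{for every }K\text{ with }|K|\le k .$$

*Proof.* The functions $\sigma_t$ identify the first $h-1$ coordinates with the hyperplane $\{\sigma\in\mathbb{R}^T:\sum_t\sigma_t=h\}$. The point $z$ corresponds to $\sigma=e$.

Let $r$ be the least even integer with $r\ge32k/h$. Since $k\ge2h$, we have $r\le33k/h$. Put $d:=\lfloor n/(2r)\rfloor$ and $g:=\lfloor h/(2d)\rfloor$. The hypotheses give $5\lambda\le n/(2r)\le h/64$. Hence

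$$4\lambda\le d\le h/64,\qquad gd\ge h/4 .$$

*The polytope.* Choose $d$ disjoint blocks of $2g$ terms each. In each block, give $g$ terms the sign $\epsilon_t=1$ and the others the sign $\epsilon_t=-1$. To block $b$ attach a vector $y^b\in\mathbb{R}^r$ with $\sum_iy_i^b=0$, parametrized by $r-1$ of the last $n-h+1$ coordinates. There are enough coordinates because $dr\le n/2$.

The rows of $P$ are

$$\sigma_t+\epsilon_ty_i^b\ge\tfrac12,\qquad t\text{ in block }b,\quad i=1,\dots,r, \tag{11}$$

together with $\sigma_t\ge\frac12$ for the terms in no block, and $-1\le x_j\le1$ for the unused coordinates. Averaging (11) over $i$ gives $\sigma_t\ge\frac12$ for every $t$. So $P\subseteq\operatorname{int}S$ and $\mathcal D(P,S)=\emptyset$. Also $P$ is bounded and has $z$ in its interior.

*The relaxations.* Let $|K|\le k$. For a term $t$ in a block, let $N_t$ be the set of $i$ for which row (11) belongs to $K$. Call $t$ *light* if $|N_t|\le r/4$. Fewer than $4k/r\le h/8\le gd/2$ terms fail to be light.

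Call a block *open* if it has a light term of each sign. A block that is not open contains at least $g$ terms that are not light. The number $d'$ of open blocks therefore exceeds $d/2\ge2\lambda$.

In each open block $b$, choose light terms $t(b,1)$ and $t(b,-1)$ with the indicated signs. Choose $\chi^b\in\{-1,1\}^r$ with sum zero and equal to $1$ on $N_{t(b,1)}\cup N_{t(b,-1)}$. This is possible because the union has at most $r/2$ elements.

For $\epsilon=\pm1$, let $\rho^{b,\epsilon}\in\mathbb{R}^T$ equal $-\lambda$ at $t(b,\epsilon)$, $\lambda$ at the other terms of block $b$, and $0$ elsewhere. These $2d'$ vectors have the same coordinate sum. Their average $\bar\rho$ satisfies $0\le\bar\rho_t\le\lambda/d'\le\frac12$ for all $t$, and it vanishes at the chosen terms. Define a point $x^{b,\epsilon}$ by

$$\sigma=e+\rho^{b,\epsilon}-\bar\rho,\qquad y^b=\epsilon\lambda\chi^b,$$

with all remaining coordinates zero. It satisfies the rows in $K$:

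- For $t$ outside block $b$, we have $\sigma_t\ge\frac12$, and the associated $y$, if any, is zero.
- For $t\ne t(b,\epsilon)$ in block $b$, we have $\sigma_t\ge\frac12+\lambda$ and $|y_i^b|=\lambda$.
- For $t=t(b,\epsilon)$, we have $\sigma_t=1-\lambda$, and $\epsilon_ty_i^b=\lambda$ for $i\in N_t$.

The last case also shows that $x^{b,\epsilon}\notin\operatorname{int}S_\lambda$. The average of the $2d'$ points is $z$, so $z\in\mathcal D(P_K,S_\lambda)$. $\square$

Since Theorem 5 was deduced from Theorem 3, taking $h=\lfloor n/2\rfloor$ also shows that the order $n/\eta$ in Theorem 3 is best possible for $1/n\le\eta\le1$.

Now let $P$ be the cone defined by all constraints tight at an optimal vertex. When the vertex is degenerate, this cone has several bases, and the homothety factor becomes a ratio of bound improvements.

**Corollary 11.** *Suppose that all rows of $P$ are tight at $z$ and that $c(x-z)\ge0$ on $P$. Let $\gamma$ and $\gamma_k$ be the infima of $c(x-z)$ over $\mathcal D(P,S)$ and $\mathcal D_k(P,S)$. Then $\gamma/\lambda\le\gamma_k\le\gamma$, with $\lambda$ as in Theorem 8.*

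*Conversely, for $n,h,k,\lambda$ as in Theorem 10 with $k>n$, there is such an instance in $\mathbb{R}^{n+1}$ with $H=h$, $\gamma\ge1$ and $\gamma_k\le1/\lambda$.*

*Proof.* For a cone with apex $z$ we have $\mathcal D(P,S_{1/\lambda})-z=(\mathcal D(P,S)-z)/\lambda$. The first statement thus follows from Theorem 8.

For the second, take the polytope of Theorem 10 and replace each row by $\tilde a_i(x-z)+s_i(z)\tau\ge0$. Minimize $\tau$, and use the set $S\times\mathbb{R}$. The section at $\tau=1$ is the original polytope. The sections with $0\le\tau\le1$ lie in $\operatorname{int}S$, so $\gamma\ge1$. Every relaxation with at most $k$ rows has $(z,1)$ in its hull with respect to $S_\lambda\times\mathbb{R}$. By scaling, it has $(z,1/\lambda)$ in its hull with respect to $S\times\mathbb{R}$. Hence $\gamma_k\le1/\lambda$. $\square$

## 6 Numerical example

A single block of the preceding construction already shows a gap. Let $x_1,x_2$ be integer and $y_0,y_1$ continuous. Let $S$ be the cylinder over the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$, centered at $x=(\frac23,\frac23)$. Then

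$$\sigma_1=\tfrac32x_1,\qquad\sigma_2=\tfrac32x_2,\qquad\sigma_3=\tfrac32(2-x_1-x_2).$$

Minimize $y_0$ subject to $s_1,\dots,s_5\ge0$, where

$$s_{1,2}=y_0+\sigma_1-1\pm y_1,\qquad s_{3,4}=y_0+\sigma_2-1\pm y_1,\qquad s_5=y_0+\sigma_3-1 .$$

All five rows are tight at the LP optimum $x=(\frac23,\frac23)$, $y=0$.

The functions $y_0+\sigma_t-1$ equal $\frac12(s_1+s_2)$, $\frac12(s_3+s_4)$ and $s_5$ for $t=1,2,3$. Hence $y_0\ge1$ is a L&P cut, derived from five rows. It closes the whole gap, since $x=(1,1)$, $y=(1,0)$ is feasible.

The only linear relation among the rows is $s_1-s_2=s_3-s_4$, so there are four bases. In the one that omits $s_4$ we have $y_0=\frac13(s_2+s_3+s_5)$ and

$$1-\sigma_1=y_0-\tfrac12(s_1+s_2),\qquad1-\sigma_2=y_0-s_3+\tfrac12(s_1-s_2),\qquad1-\sigma_3=y_0-s_5 .$$

Taking the largest coefficient of each nonbasic variable gives the SIC $\frac12s_1+\frac13(s_2+s_3+s_5)\ge1$. By symmetry, the four SIC's are

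$$y_0+\tfrac12s_i\ge1,\qquad i=1,\dots,4 .$$

As in Theorem 4, each is the irregular cut weakened by a nonnegative combination of the constraints.

Since $s_1+s_2+s_3+s_4=6y_0-2s_5\le6y_0$, averaging the four cuts gives $y_0\ge\frac47$. Equality holds at $x=(\frac67,\frac67)$, $y=(\frac47,0)$, which satisfies all rows and all four cuts. The SIC's from $S$ therefore close exactly $4/7$ of the gap, and one activated hyperplane closes the rest.
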